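\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.5in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\newcommand{\indep}{\perp\mkern-9.5mu\perp}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\PaU}{\operatorname{Pa}^{\mathrm{union}}}
\newcommand{\PaD}{\operatorname{Pa}^{\mathrm{descr}}_{R=r}}
\newcommand{\GU}{G^{\mathrm{union}}}
\newcommand{\GD}{G^{\mathrm{descr}}_{R=r}}
\newcommand{\GI}{G^{\mathrm{ident}}_{R=r}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{rmk}[lemma]{Remark}

\title{The Markov Property in Multi-Context Systems:\\
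A Short Proof by Listing the Ancestors of the Context First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal model with several contexts, a link can disappear in one context because a mechanism changes, or because the values at which it acts do not occur there. Rabel, Günther, Runge and Gerhardus proved a Markov property that turns such missing links into conditional independencies. It allows an endogenous context variable and a cyclic pooled graph. We give a short, self-contained proof with the same hypotheses and the same separating sets. The variables are listed with the ancestors of the context first, the structural equations are substituted along the list, and a single noise is integrated out. The proof needs no solvability theory, auxiliary model or separation criterion. Its only tool from probability is Fubini's theorem.
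\end{abstract}

\section{Introduction}\label{sec:intro}

Data are often pooled from several contexts, labeled by the values of a variable $R$. To learn the causal graph of one context by independence tests, one needs to know that its missing links produce independencies. The main theorem of Rabel et al.\ \citep[Prop.~4.3]{Rabel} is a Markov property of this kind. The following example shows what it has to handle.

\begin{example}\label{ex:intro}
An endogenous context that removes one link and reverses another:
Let $S$ be uniform on $[0,1]$, let $T$ be uniform on $[-1,1]$, and let $\eta_L,\eta_Y$ be standard normal, all independent. Put
\begin{align*}
R&:=\one\{S+T>0\},\\
L&:=S+R\,Y+\eta_L,\\
Y&:=\max(T,0)+(1-R)\,L+\eta_Y .
\end{align*}
\end{example}

Three features set this model apart from the textbook case:
\begin{enumerate}[label=(\alph*)]
\item The pooled graph has the cycle $L\rightleftarrows Y$, although each context is acyclic.
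\item For $R=0$ the link $T\to Y$ vanishes only because $R=0$ forces $T\le0$. An intervention setting $R$ to $0$ would keep it.
\item Conditioning on $R=0$ makes $S$ and $T$ dependent, so within the context the noises are no longer independent.
\end{enumerate}

The textbook argument survives all three. To separate $Y$ from the variables before it in some order, it suffices that \emph{one} noise, $\eta_Y$, is independent of the earlier noises, and that these determine the earlier variables and the conditioning event. Putting the ancestors of $R$ at the front of the order achieves this.

\paragraph{Contributions}
\begin{itemize}
\item We prove the Markov property of \citep{Rabel} directly from the structural equations, with no intermediate lemma (\S\ref{sec:proof}). One computation covers both its pooled and its context-specific case.
\item The same argument allows several context variables and, in the context-specific case, hidden confounding among their ancestors (Rmk.~\ref{rmk:more}).
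\end{itemize}

\section{Related Literature}\label{sec:lit}

Deleting edges in a context to read off context-specific independence (CSI) goes back to Boutilier et al.\ \citep{Boutilier}, and underlies labeled DAGs \citep{Pensar}. Contingent Bayesian networks \citep{Milch} allow cycles among conditionally active edges.

The support-dependent graphs used here are due to Günther et al.\ \citep{Guenther}. Their Markov property \citep[Lemma~4.1]{Guenther} combines d-separation in the intervened model with counterfactual consistency. It assumes that the different context-specific graphs agree, which fails in Example~\ref{ex:intro}.

Rabel et al.\ \citep{Rabel} remove that assumption. They construct solution functions and determine their arguments (Lemma~C.3, Cor.~C.5). They then factorize conditional laws of the noises (Lemmas~5.1, 5.2), develop a notion of separation by ``barriers'' (Def.~5.3 to Lemma~5.7), and conclude by a case analysis of ancestral relations.

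More recently, Mathur et al.\ \citep[Def.~3, Lemma~S1]{Mathur} prune from a DAG those edges into non-ancestors of the context that are inactive on the conditional support. They show that d-separation in the pruned DAG, given the context variables, implies CSI. Their proof is a comparison argument, which matches first the context event and then all variables on that event.\footnote{This description is based on the outline of their supplementary proof. Nothing below depends on it.} If the pooled graph is acyclic, their lemma and a d-separation check give part~(b) of Prop.~\ref{prop:markov}, along with further independencies. The proof below admits cycles, and it needs neither a comparison of models nor the soundness of d-separation.

Our ingredients are known. Comparing a variable with its predecessors is the classical ordered Markov property \citep{Kiiveri,Lauritzen}; see \citep[Thm.~1.4.1]{Pearl} for structural equations. Solving first for $R$ and then within the context is the idea of \citep[Lemma~C.3]{Rabel}, and the focus on the noise $\eta_Y$ is also found in that paper. What we add is to run the substitution in one total order and stop it just before $Y$. The remaining steps of \citep{Rabel} then become unnecessary.

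\section{Causal Graphical Models}\label{sec:defs}

We recall the part of the setting of \citep{Rabel} that the theorem needs. All maps are measurable, and identities between random variables hold almost surely.

\subsection{Structural Causal Models (SCM)}

An \textbf{SCM} consists of a finite set $V$ of random variables and noises $(\eta_W)_{W\in V}$ on a probability space $(\Omega,P)$, which satisfy
\[
W=f_W(\Pa(W),\eta_W)\qquad(W\in V)
\]
for given mechanisms $f_W$ and sets $\Pa(W)\subset V$. It is \textbf{causally sufficient} if the noises are jointly independent. We fix a categorical \textbf{context variable} $R\in V$ and a value $r$ with $P(R=r)>0$.

\subsection{Induced Graphical Objects}

The graphs keep only those arguments of a mechanism that are needed on the values that occur.

\begin{definition}[{cf.\ \citep[Defs.~3.4, 3.6, 3.7]{Rabel}}]\label{def:graphs}
Let $Q$ be a distribution of $V$. A set $K\subset\Pa(W)$ \textbf{suffices} for $W$ under $Q$ if, on $\supp Q(\Pa(W))\times\supp P(\eta_W)$, the mechanism $f_W$ agrees with a function of $K$ and $\eta_W$ alone. In the \textbf{observable graph} of $Q$, the parents of $W$ are the smallest such set. They are the arguments in which $f_W$ is non-constant on the support (\S\ref{apdx:parents}).

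The \textbf{union graph} $\GU$ is the observable graph of $P$. The \textbf{descriptive graph} $\GD$ is the observable graph of $P(\,\cdot\mid R=r)$, formed with $R$ set to $r$ in the mechanisms, together with the edges of $\GU$ incident to $R$.
\end{definition}

By this definition there are maps $u_W$ and $d_W$ with
\begin{align}
W&=u_W\big(\PaU(W),\,\eta_W\big)&&\text{on }\Omega,\label{eq:U}\\
W&=d_W\big(\PaD(W)-\{R\},\,\eta_W\big)&&\text{on }\{R=r\},\text{ for }W\ne R.\label{eq:D}
\end{align}
The same two identities are read off the definition in \citep[proof of Lemma~5.5]{Rabel}. We use nothing else about the parent sets. In degenerate models where no smallest set exists, any choice of sets that suffice will therefore do (see \S\ref{apdx:parents}).

\begin{definition}[{\citep[Def.~C.1]{Rabel}}]
Let $A$ be the set consisting of $R$ and its ancestors in $\GU$. The model is \textbf{strongly regime-acyclic} if the descriptive graph of every context is acyclic and no directed cycle of $\GU$ meets $A$.
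\end{definition}

\section{Context-Specific Independence}\label{sec:csi}

\paragraph{Formalizing the Result:}
Selection bias can conceal that a link between two ancestors of $R$ has vanished \citep[Example~5.13]{Rabel}. The theorem is therefore stated for a graph that retains those links.

\begin{definition}[{\citep[Def.~4.1]{Rabel}}]
The graph $\GI$ consists of the edges of $\GD$ and the edges of $\GU$ that have both ends in $A$.
\end{definition}

\begin{prop}[{\citep[Prop.~4.3]{Rabel}}]\label{prop:markov}
In a strongly regime-acyclic, causally sufficient model, let $X,Y\in V-\{R\}$ be distinct and non-adjacent in $\GI$.
\begin{enumerate}[label=(\alph*)]
\item If both lie in $A$, then $X\indep Y\mid Z$ for $Z=\PaU(X)$ or for $Z=\PaU(Y)$.
\item Otherwise, $X\indep Y\mid Z,\,R=r$ for $Z=\PaD(X)-\{R\}$ or for $Z=\PaD(Y)-\{R\}$.
\end{enumerate}
\end{prop}

\paragraph{The Proof-Idea:}
Generate the variables one at a time, using \eqref{eq:U} on $A$ and \eqref{eq:D} afterwards. The value of $R$ is then known before \eqref{eq:D} is first used. When the later of $X,Y$ is reached, the other one and everything we condition on have been determined, while its own noise is still unused.

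\section{Proof of the Markov-Property}\label{sec:proof}

\begin{proof}[Proof of Prop.~\ref{prop:markov}]
\emph{Order.}
List first $A$, in a topological order of $\GU$ restricted to $A$, and then $V-A$, in a topological order of $\GD$ restricted to $V-A$. Both orders exist by strong regime-acyclicity. The set $A$ contains the union-parents of its members. So every $W\in A$ comes after the variables on the right of \eqref{eq:U}, and every $W\notin A$ comes after those on the right of \eqref{eq:D}.

By symmetry, let $X$ precede $Y$. Then we are in case (a) exactly if $Y\in A$. Put
\[
(Z,E,g):=
\begin{cases}
\big(\PaU(Y),\ \Omega,\ u_Y\big)&\text{if }Y\in A,\\[2pt]
\big(\PaD(Y)-\{R\},\ \{R=r\},\ d_Y\big)&\text{if }Y\notin A.
\end{cases}
\]
Thus $Y=g(Z,\eta_Y)$ on $E$, all of $Z$ precedes $Y$, and $X\notin Z$ by non-adjacency.

\emph{Substitute.}
Let $N$ be the tuple of noises of the variables preceding $Y$. Go through these variables in order, inserting the expressions already obtained into \eqref{eq:U} inside $A$ and into \eqref{eq:D} outside $A$. Those inside $A$ become functions of $N$ on $\Omega$, and the others become functions of $N$ on $\{R=r\}$. If $Y\in A$, only the first kind occurs. If $Y\notin A$, the first kind includes $R$. In both cases there are maps $e$ and $h=(h_X,h_Z)$ with
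\[
\one_E=e(N),\qquad (X,Z)=h(N)\ \text{ on }E .
\]

\emph{Integrate.}
Let $B,C$ be measurable sets and put $k_C(z):=P(g(z,\eta_Y)\in C)$. By causal sufficiency $\eta_Y$ is independent of $N$, so Fubini's theorem gives
\begin{align*}
P\big(E,\ (X,Z)\in B,\ Y\in C\big)
&=\mathbb{E}\big[e(N)\,\one_B(h(N))\,\one_C\big(g(h_Z(N),\eta_Y)\big)\big]\\
&=\mathbb{E}\big[e(N)\,\one_B(h(N))\,k_C(h_Z(N))\big]\\
&=\mathbb{E}\big[\one_E\,\one_B(X,Z)\,k_C(Z)\big].
\end{align*}
Hence, under $P(\,\cdot\mid E)$, the conditional probability of $\{Y\in C\}$ given $(X,Z)$ is $k_C(Z)$, a function of $Z$ alone. That is, $X\indep Y\mid Z$ under $P(\,\cdot\mid E)$, which is (a) if $Y\in A$ and (b) otherwise.
\end{proof}

In both cases $Z$ consists of parents of $Y$ in $\GI$. This also gives the version used for causal discovery \citep[Cor.~5.9]{Rabel}, in which separating sets are sought among adjacent variables.

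\begin{rmk}\label{rmk:more}
The same proof gives somewhat more.
\begin{enumerate}[label=(\roman*)]
\item One may replace $X$ by the tuple of all predecessors of $Y$ outside $Z$.
\item Descriptive acyclicity is needed only for the given $r$, and only on $V-A$.
\item Causal sufficiency enters only through $\eta_Y\indep N$. So (b) permits arbitrary dependence among the noises of $A$, provided that the block $(\eta_W)_{W\in A}$ and the other individual noises are jointly independent.
\item The context may be a tuple $R=(R_1,\dots,R_m)$, with $A$ consisting of all $R_i$ and their union-ancestors. For acyclic models, such contexts are already covered by \citep{Mathur}.
\end{enumerate}
\end{rmk}

\section{Example from the Introduction}

\begin{example}[Example~\ref{ex:intro} continued]
Take $r=0$. Here $A=\{S,T,R\}$, and on $\{R=0\}$ the equations \eqref{eq:D} read $L=S+\eta_L$ and $Y=L+\eta_Y$. With the list $S,T,R,L,Y$, the proof gives $S\indep T$ in the pooled data, and
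\[
T\indep L\mid S,\,R=0,\qquad (S,T)\indep Y\mid L,\,R=0 .
\]
The cycle causes no trouble, because the edge $Y\to L$ is never used. The support enters only through \eqref{eq:D}. Selection bias is present, since $\mathbb{E}[Y\mid T,R=0]=-T/2$. In the proof it is contained in the factor $e(N)$, which does not affect the integration over $\eta_Y$.
\end{example}

\section{Conclusion}

The Markov property of \citep{Rabel} is an ordered Markov property, for an order that begins with the ancestors of the context. Its two cases record whether the later of the two variables lies in this initial segment or after it.

\paragraph{Future Work:}
The argument leaves open which vanishing links between ancestors of $R$ can be detected by CSI, a question raised in \citep[\S5.4]{Rabel}.

\paragraph{Limitations:}
Like the original proposition, ours concerns pairs of variables other than $R$ and provides particular separating sets. We do not treat faithfulness or finite samples.

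\appendix

\section{Details on the Parent Sets}\label{apdx:parents}

This appendix is not used in the proof. It relates Def.~\ref{def:graphs} to the wording of \citep[Def.~3.4]{Rabel}, which tests one argument at a time. Fix $W$ and $Q$. Let $\Pa'(W)$ be the set of $X\in\Pa(W)$ in which $f_W$ is non-constant on the support, meaning that $\Pa(W)-\{X\}$ does not suffice.

\begin{lemma}
The set $\Pa'(W)$ suffices if and only if there is a smallest set that suffices, and then the two sets are equal.
\end{lemma}

\begin{proof}
A superset of a set that suffices also suffices. So $X\notin\Pa'(W)$ if and only if some set that suffices omits $X$. Hence $\Pa'(W)$ is the intersection of all sets that suffice, and the claim follows.
\end{proof}

The two descriptions thus agree whenever minimal parent sets are unique. Deterministic relations can destroy uniqueness, and \citep[App.~D]{Rabel} regards the graphs as not well-defined in that case. Our proof still applies there, for any choice of sets that suffice for which the hypotheses of Prop.~\ref{prop:markov} hold. Using $\Pa'(W)$ regardless would make the proposition false, as the next example shows. Mathur et al.\ point out the same effect for their pruned DAGs \citep[Supplement, \S1.2]{Mathur}.

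\begin{example}
Arguments that can be dropped separately but not jointly:
Let $X,X',\eta_Y$ be independent fair bits, and put $R:=\one\{X\ne X'\}$ and $Y:=X+X'+\eta_Y$. This model is acyclic and causally sufficient. Given $R=0$, the support of $(X,X')$ is $\{(0,0),(1,1)\}$. Both $\{X\}$ and $\{X'\}$ suffice for $Y$, so $\Pa'(Y)=\emptyset$. With this as the descriptive parent set, part (b) would assert $X\indep Y\mid R=0$. But on $\{R=0\}$ the value $Y=2X+\eta_Y$ determines $X$.
\end{example}

\end{document}
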